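# Between Absolute and Relative Noise: Optimal Universal Methods for Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

For cocoercive variational inequalities with bounded oracles, one adaptive method is known to reduce the gap function at rate $O(1/\sqrt T)$ under absolute noise and $O(1/T)$ under relative noise. We extend this theorem to all monotone Lipschitz operators, to unbounded oracles, to the residual $\|A(x)\|$, and to every noise profile between the two. If the noise has standard deviation $O(\|A(x)\|^\alpha)$ with $0<\alpha\le1$, our method attains residual $O(T^{-1/(2-\alpha)})$ without knowing any parameter of the problem. If the operator is a gradient, the same method attains $O(T^{-2/(4-3\alpha)})$, which is $O(1/T^2)$ under relative noise. We prove that both rates are optimal among all randomized methods.

## 1 Introduction

Given a monotone Lipschitz operator $A:\mathbb R^d\to\mathbb R^d$, we consider the problem

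$$\text{find }x^*\text{ with }\langle A(x^*),x-x^*\rangle\ge0\text{ for all }x\in\mathbb R^d,\quad\text{that is, }A(x^*)=0. \tag{VI}$$

Only noisy evaluations of $A$ are available. Antonakopoulos, Pethick, Kavis, Mertikopoulos and Cevher [1] studied *absolute* noise, whose variance is bounded, and *relative* noise, whose variance is at most $c\|A(x)\|^2$. Their main result (Theorems 3 and 4) is that one adaptive method attains an expected gap of $O(1/\sqrt T)$ in the first case and $O(1/T)$ in the second. It needs a cocoercive operator and an almost surely bounded oracle. They asked whether cocoercivity can be removed, and whether an adaptive accelerated method can reach $O(1/T^2)$ under relative noise.

We address two broader questions:

1. *What is the optimal rate when the noise level is a general function of $\|A(x)\|$?*
2. *Can one method attain it, for the residual itself, without knowing that function or the type of operator?*

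**Contributions and related work.** Suppose that the noise has standard deviation at most $\psi(\|A(x)\|)$. Let $\Gamma$ be the number of exact evaluations needed for residual $\varepsilon$, which is of order $1/\varepsilon$ for monotone operators and $1/\sqrt\varepsilon$ for gradients. For both classes we show that the stochastic complexity is

$$\Gamma+\psi\big(\varepsilon\sqrt\Gamma\big)^2/\varepsilon^2 . \tag{1}$$

This holds up to logarithms for every profile, and up to constants for positive powers. More precisely:

1. We prove that (1) is a lower bound for all randomized methods (Theorem 2). The relevant noise level is therefore the one at $\varepsilon\sqrt\Gamma$, far above the target $\varepsilon$. In particular, relative noise is *necessary* for an $O(1/T)$ residual on monotone problems.
2. We give a method that attains (1) without knowledge of the problem (Theorem 3 and Corollary 1). This answers both questions of [1].
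3. With a final safeguard, the method also keeps both gap rates of [1] (Proposition 3).

| | Operator | Criterion | $\alpha=0$ | $0<\alpha<1$ | $\alpha=1$ |
|---|---|---|---|---|---|
| [1] | cocoercive | gap | $T^{-1/2}$ | not treated | $T^{-1}$ |
| [2] | monotone | average regret | $T^{-1/2}$ | not treated | $T^{-1}$ |
| Here | monotone | residual | $T^{-1/2}\log^3T$ | $T^{-1/(2-\alpha)}$ | $T^{-1}$ |
| Here | gradient | residual | $T^{-1/2}\log^3T$ | $T^{-2/(4-3\alpha)}$ | $T^{-2}$ |

**Table 1:** Adaptive rates for $\psi(t)=\sigma t^\alpha$. The first two rows require bounded oracles.

The closest work is by Hsieh et al. [2], who removed cocoercivity for regret. Under relative noise, their analysis gives residual $O(T^{-1/2})$ at the best iterate. Known last-iterate residual rates are nearly $T^{-1/2}$ for cocoercive operators with relative noise [3], and $T^{-1/4}$ for monotone operators with mixed noise [4]. The noise model of Ji, Lan and Zhu [5] covers relative noise when $A$ is cocoercive, and their tuned method then gives $1/T$ up to logarithms. For convex minimization with known constants, the $O(1/T^2)$ rate in function value is due to Vaswani et al. [6]. Under purely absolute noise, the residual requires some logarithmic loss [7], and the methods of [5, 8, 9] lose fewer logarithms than ours.

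We borrow several tools:

- accelerated inner loops in proximal extra-gradient methods [10];
- the separation of extrapolation and update steps [11];
- recursive regularization [12, 8, 5];
- the median trick [13] and tuning by observable certificates [14];
- randomly hidden and rotated chains for lower bounds [15].

The term $\sqrt{L\delta}$ in (2) below has a known noiseless counterpart for saddle-point problems [16, 17].

## 2 Problem setup and preliminaries

**Regularity conditions.** Norms are Euclidean. The letter $C$ denotes absolute constants, which are taken sufficiently large in hypotheses.

**Assumption 1.** $A$ is monotone and $L$-Lipschitz, and has a zero $x^*$ with $\|x^*\|\le D$. For some $\delta\in[0,L]$, its Jacobian satisfies $\|\nabla A-\nabla A^\top\|\le2\delta$ almost everywhere.

The last condition always holds with $\delta=L$. It lets us treat several classes in one proof.

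**Example 1.** Gradients of smooth convex functions have $\delta=0$. For a smooth convex-concave saddle-point problem, $\delta$ is a bound on the mixed second derivative.

For $0<\varepsilon\le LD$, put

$$\Gamma=\Gamma(\varepsilon)=\sqrt{LD/\varepsilon}+\sqrt{L\delta}\,D/\varepsilon\ \ge1. \tag{2}$$

**The gap function.** Let $\mathcal C\ni x^*$ be a compact subset of the ball of radius $D$ about the origin, and set $\operatorname{Gap}(x)=\sup_{u\in\mathcal C}\langle A(u),x-u\rangle$. Monotonicity gives

$$0\le\operatorname{Gap}(x)\le(D+\|x\|)\|A(x)\|. \tag{3}$$

**Regularized solutions.** For $\kappa>0$, let $p(\kappa)$ be the zero of $A+\kappa\,\mathrm{Id}$, and let $G(\kappa)=\kappa\|p(\kappa)\|=\|A(p(\kappa))\|$. The following standard facts are proved in Appendix A.

**Lemma 1.** *Let $F$ be monotone.*

*(a) If $F'=F+\kappa\,\mathrm{Id}+\text{const}$ with $\kappa\ge0$, and $F'(p)=0$, then $\|F(x)-F(p)\|$ and $\kappa\|x-p\|$ are both at most $\|F'(x)\|$.*

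*(b) If $F(p)=0$ and $F(p')=\kappa(a-p')$ with $\kappa>0$, then $\|a-p'\|\le\|a-p\|$.*

*(c) $G(\kappa)$ is nondecreasing and $G(\kappa)/\kappa$ is nonincreasing. Moreover, $G(\kappa)\le\min\{\kappa D,\|A(0)\|\}$ and $\|A(0)\|\le2G(L)$.*

## 3 The method

### 3.1 Oracles and noise profiles

A call at $x$ returns $g(x;\omega)=A(x)+U(x;\omega)$, with a fresh independent seed $\omega$.

**Assumption 2.** $\mathbb E\,U(x;\omega)=0$ and $\mathbb E\|U(x;\omega)\|^2\le\psi(\|A(x)\|)^2$, where $\psi\ge0$ is nondecreasing and $\psi(t)/t$ is nonincreasing.

Absolute noise is $\psi\equiv\sigma$, and relative noise is $\psi(t)=\sqrt c\,t$.

**Example 2.** Unbiased rounding of each coordinate to the grid $h\mathbb Z$ has variance at most $h\sqrt d\,\|A(x)\|$. This is a power profile with $\alpha=1/2$.

Every profile satisfies

$$\psi(t)\le\psi(\tau)\max\{1,t/\tau\}\qquad\text{for all }\tau>0. \tag{4}$$

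Our residual bounds are expressed through

$$\Psi=\sum_{0\le i\le4\log_2\Gamma}(i+1)^2\,\psi\big(2^{-i/8}\varepsilon\sqrt\Gamma\big),\qquad \mathcal T(\varepsilon)=\Gamma+\Psi^2/\varepsilon^2 .$$

We always have $\Psi\le C\log^3(2\Gamma)\,\psi(\varepsilon\sqrt\Gamma)$. For $\psi(t)=\sigma t^\alpha$ with $\alpha>0$, we have $\Psi\le C_\alpha\psi(\varepsilon\sqrt\Gamma)$, so $\mathcal T$ has the order of (1).

### 3.2 An extra-gradient method with accelerated leading states

The basic routine takes a pair $(L,\delta)$, a point $Z_1$, a parameter $\Theta>0$ and a real budget $n$. Set

$$m=\lfloor5000\,\delta\Theta\rfloor+1,\quad\lambda=\Theta/m,\quad N=\lceil136\sqrt{1+\lambda L}\rceil,\quad b=\lfloor n/(mN)\rfloor,$$

and let $\pi_t=\frac{2t}{N(N+1)}$ and $\gamma=\frac{144\lambda}{N(N+1)}$. If $b=0$, return $Z_1$.

Otherwise, for $k=1,\dots,m$, start from $v_1=y_0=Z_k$ and iterate for $t=1,\dots,N$:

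$$\begin{aligned}x_t&=\frac{(t-1)y_{t-1}+4v_t}{t+3},& h_t&=g_t+\frac{x_t-Z_k}\lambda,\\ y_t&=x_t-16\gamma h_t,& v_{t+1}&=v_t-\gamma t\,h_t.\end{aligned}\tag{AEG}$$

Here $g_t$ is the mean of $b$ oracle calls at $x_t$. Then update $Z_{k+1}=Z_k-\frac\lambda{16}\sum_t\pi_tg_t$. Writing $x_{k,t}$ for the points of pass $k$, return $\bar X=\frac1m\sum_{k,t}\pi_tx_{k,t}$.

All our upper bounds rest on one energy inequality, proved in Appendix B.

**Proposition 1.** *Suppose that $\mathbb E\|U(x;\omega)\|^2\le\sigma^2+c\|A(x)\|^2$ and $n\ge C(1+c)(1+\sqrt{L\Theta}+\Theta\sqrt{L\delta})$. Then*

$$\mathbb E\sup_{u\in\mathbb R^d}\Big\{\frac1m\sum_{k,t}\pi_t\langle A(x_{k,t}),x_{k,t}-u\rangle-\frac{16\|u-Z_1\|^2}\Theta\Big\}\le\frac{C\Theta\sigma^2}n .$$

## 4 Non-adaptive analysis

Assumptions 1 and 2 are in force from now on.

### 4.1 Upper bounds

**Theorem 1.** *If $T\ge C\big(\Gamma+\psi(\varepsilon\sqrt\Gamma)^2/\varepsilon^2\big)$, then (AEG) with $Z_1=0$, $\Theta=D/\varepsilon$ and $n=T$ satisfies $\mathbb E\operatorname{Gap}(\bar X)\le17D\varepsilon$.*

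*Proof.* By (4), Proposition 1 applies with $\sigma=\psi(\varepsilon\sqrt\Gamma)$ and $c=\sigma^2/(\varepsilon^2\Gamma)$. By monotonicity, it gives $\mathbb E\operatorname{Gap}(\bar X)\le16D\varepsilon+CD\sigma^2/(\varepsilon T)$. ∎

For the residual we regularize recursively. The routine $\mathrm{RR}(S,n)$ sets

$$\kappa=2^{-S}L,\qquad\kappa_s=2^s\kappa,\qquad a_0=0,\qquad F_0=A+\kappa\,\mathrm{Id}.$$

For $s=0,\dots,S-1$, it performs two steps:

1. Run (AEG) on $F_s$ from $a_s$, with the pair $(2L,\delta)$, parameter $\Theta_s=2^{24}/\kappa_s$ and budget $n_s=n/(2(s+1)^2)$. Call the output $a_{s+1}$.
2. Set $F_{s+1}(x)=F_s(x)+\kappa_s(x-a_{s+1})$.

It returns $a_S$ after at most $n$ calls, and uses neither $\psi$ nor $D$.

**Proposition 2.** *Let $S\ge1$ and $j\ge0$ be integers with $\kappa\ge2^{j/2}\varepsilon/D$ and $(j+1)^2n\ge C\,\mathcal T(\varepsilon)$. Then $x=\mathrm{RR}(S,n)$ satisfies*

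$$\big(\mathbb E\|A(x)+\kappa x\|^2\big)^{1/2}\le\max\{G(\kappa),\varepsilon\}/50 .$$

The proof (Appendix C) applies (4) with a different $\tau$ at each stage. This is what removes the logarithms for power profiles.

### 4.2 Lower bound

**Theorem 2.** *Let $\psi$ be positive on $(0,\infty)$ and let $\varepsilon\le LD/C$. Assume that $\delta\in\{0,L\}$, or that $\psi$ is linear. Suppose that a possibly randomized method makes at most $T$ calls and achieves $\mathbb E\|A(X)\|\le\varepsilon$ on every problem satisfying Assumptions 1 and 2, in every dimension. Then*

$$T\ge\frac1C\Big(\Gamma+\frac{\psi(\varepsilon\sqrt\Gamma)^2}{\varepsilon^2}\Big).$$

The proof (Appendix E) uses a chain of about $\Gamma$ coordinates that must be discovered in order. For $\delta\in\{0,L\}$, the signal that reveals a new coordinate is clipped at about $\varepsilon\sqrt\Gamma$. Querying where $A$ is larger, and the noise relatively weaker, then gains nothing.

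For $\delta=L$, the theorem shows that an $O(1/T)$ residual forces $\psi(t)=O(t)$.

## 5 Adaptive analysis

### 5.1 The universal method

The method takes a horizon $T$ and a list of $J$ guesses for $(L,\delta)$, with positive weights that sum to at most one. Put

$$K=\lceil4\log_2T\rceil,\qquad Q=\lceil32\ln T\rceil,\qquad n'=\lfloor T/(2JKQ)\rfloor.$$

To *test* a pair $(x,\kappa)$, form $Q$ independent means $\hat g$ of $n'$ calls at $x$. Accept if $\|x\|\le\sqrt T$ and more than half of the means satisfy

$$\|\hat g+\kappa x\|\le\kappa\|x\|/4 .$$

For each guess $(L,\delta)$, with weight $q$, start at depth $S_0=0$. In round $k=1,\dots,K$:

1. Compute $x=\mathrm{RR}\big(S_{k-1}+1,\ qT/(4(K-k+1)^2)\big)$.
2. Test $(x,\,2^{-S_{k-1}-1}L)$.
3. Set $S_k=S_{k-1}+1$ if the test accepts, and $S_k=S_{k-1}$ otherwise.

The output $X$ is an accepted point with the smallest $\kappa$ over all guesses, or $0$ if none was accepted. The method makes at most $T$ calls.

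**Theorem 3 (main result).** *Let $D\ge1$. Suppose that Assumption 1 holds for a pair $(L,\delta)$ of weight $q$ in the list. If $0<\varepsilon\le LD$ and*

$$T\ge C\Big[\frac{\mathcal T(\varepsilon)}q+J\log^2T\Big(1+\frac{\psi(\varepsilon)^2}{\varepsilon^2}\Big)+D^2\Big], \tag{5}$$

*then $\mathbb E\|A(X)\|\le C\varepsilon$. Under relative noise, we also have*

$$\mathbb E\operatorname{Gap}(X)\le\mathbb E\big[(D+\|X\|)\|A(X)\|\big]\le CD\varepsilon .$$

The proof (Appendix D) compares the depth with a target that the budget can afford and that grows by $1/2$ per round. Whenever the depth lags behind this target, it advances with probability at least $3/4$. The lag therefore has a bounded exponential moment.

### 5.2 Rates

The *universal list* consists of the pairs

$$L=2^i,\qquad\delta=4^{1-k}L\,\mathbf 1_{k\ge1},\qquad |i|\le\log_2T,\quad 0\le k\le\log_2T,$$

with weights $1/(4(1+|i|)^2(1+k)^2)$. With this list the only input is $T$, and doubling the horizon removes that as well.

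**Corollary 1.** *Use the universal list, and let $\psi(t)=\sigma t^\alpha$ with $0<\alpha\le1$. As $T\to\infty$,*

$$\mathbb E\|A(X)\|=\begin{cases}O\big(T^{-1/(2-\alpha)}\big)&\text{for every monotone Lipschitz }A,\\ O\big(T^{-2/(4-3\alpha)}\big)&\text{if }A\text{ is a gradient.}\end{cases}$$

*Both rates are minimax optimal. For $\alpha=0$, the rate is $O(\log^3T/\sqrt T)$.*

*Proof.* For large $T$, the list has $J=O(\log^2T)$ entries. It contains a valid pair within a factor $4$ of $(L,\delta)$, whose weight does not depend on $T$. We have $\mathcal T=O(\varepsilon^{\alpha-2})$ in general, and $\mathcal T=O(\varepsilon^{3\alpha/2-2})$ if $\delta=0$. The middle term of (5) is $O(\varepsilon^{2\alpha-2}\log^4T)$, which is $o(T)$ at the stated rates. For $\alpha=0$, use $\mathcal T=O(\varepsilon^{-2}\log^6(1/\varepsilon))$. Optimality follows from Theorem 2. ∎

Under relative noise, $\mathcal T\le C(1+c)\Gamma$. With a single valid guess and $T\ge C((1+c)\log^2T+D^2)$, Theorem 3 therefore gives

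$$\mathbb E\|A(X)\|\le CD\Big[\frac{(1+c)^2L}{T^2}+\frac{(1+c)\sqrt{L\delta}}T\Big].$$

For $c>0$ this matches Theorem 2 in every parameter, although the method knows neither $c$ nor $D$.

Finally, we remove the logarithm from the gap under the absolute-noise assumption of [1]. Let $\hat v$ be the mean of $\|g(X;\omega)\|$ over $T$ fresh calls. Return $\hat X=X$ if $(1+\|X\|)\hat v\le T^{-1/2}$. Otherwise return the average of $z_1,\dots,z_T$, where $z_1=0$ and $z_{t+1}=z_t-T^{-1/2}g(z_t;\omega_t)$.

**Proposition 3.** *Use the universal list. If the oracle is almost surely bounded, then $\mathbb E\operatorname{Gap}(\hat X)=O(1/\sqrt T)$. Under relative noise, bounded or not, $\mathbb E\operatorname{Gap}(\hat X)$ is $O(1/T)$ in general and $O(1/T^2)$ if $A$ is a gradient.*

## 6 Concluding remarks

Absolute and relative noise are the endpoints of the law (1), and one method follows that law throughout. Our constants are large, and the method has nested loops. We do not know whether a single step-size rule can do the same. For nonlinear profiles, we have not proved a matching lower bound when $0<\delta<L$. For intermediate profiles, our adaptive guarantee concerns the residual only; the gap bound of Theorem 1 requires tuning.

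## A Regularized solutions

*Proof of Lemma 1.* (a) The vector $F'(x)$ is the sum of $F(x)-F(p)$ and $\kappa(x-p)$, whose inner product is nonnegative.

(b) Monotonicity gives $\langle a-p',p'-p\rangle\ge0$. Expand $\|a-p\|^2$.

(c) The two upper bounds on $G$ follow from (b) with $a=0$ and from (a) with $x=0$. Also, $\|A(0)\|\le\|A(p(L))\|+L\|p(L)\|=2G(L)$.

Let $\kappa<\kappa'$, with zeros $p$ and $p'$. Monotonicity gives $\langle\kappa'p'-\kappa p,p-p'\rangle\ge0$. By Cauchy–Schwarz,

$$(\kappa'\|p'\|-\kappa\|p\|)(\|p\|-\|p'\|)\ge0.$$

This forces $\|p'\|\le\|p\|$ and $\kappa'\|p'\|\ge\kappa\|p\|$. ∎

## B The energy inequality

*Proof of Proposition 1.* We have $mN\le137(m+\sqrt{mL\Theta})$, so the hypothesis gives $b\ge\max\{1,500c\}$ and $mNb\ge n/2$. Put $w_t=\gamma t$ and $W=\sum_tw_t=72\lambda$, so that $\pi_t=w_t/W$. With $L'=L+1/\lambda$, the parameters satisfy

$$128L'\gamma\le1,\qquad\delta W\le1/64,\qquad\textstyle\sum_tw_t^2\le2W^2/N.$$

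**Step 1: a local potential.** Fix one pass and condition on its starting point $z=Z_k$. Let $p$ be the zero of $H(x)=A(x)+(x-z)/\lambda$, and let $r=\|z-p\|$. Lemma 1(a) gives $\|A(x)\|\le r/\lambda+\|H(x)\|$. Write $H_t=H(x_t)$. The conditional variance of $h_t$ is then at most $s^2+\|H_t\|^2$, where $s^2=(\sigma^2+2cr^2/\lambda^2)/b$. Hence

$$q_t:=\mathbb E_t\|h_t\|^2\le s^2+2\|H_t\|^2.$$

Let $\phi(x)$ be the line integral of $H$ along the segment from $p$ to $x$. By monotonicity, $0\le\phi(x)\le\langle H(x),x-p\rangle$.

By Stokes' theorem, applied after mollification, the integral of $H$ around the triangle $p,x,y$ is at most $\delta\|y-x\|\|x-p\|$ in absolute value. The integral from $x$ to $y$ exceeds $\langle H(x),y-x\rangle$ by an amount in $[0,L'\|y-x\|^2/2]$. Therefore

$$-\delta\|y-x\|\|x-p\|\le\phi(y)-\phi(x)-\langle H(x),y-x\rangle\le\tfrac{L'}2\|y-x\|^2+\delta\|y-x\|\|x-p\|. \tag{6}$$

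**Step 2: the inner loop.** Define

$$M_t=\gamma t(t-1)/4,\quad d_t=\|x_t-p\|,\quad I_t=\langle H_t,x_t-p\rangle,\quad E_t=\tfrac12\|v_t-p\|^2+M_t\phi(y_{t-1}).$$

Then $I_t\ge d_t^2/\lambda$, $M_{t+1}-M_t=w_t/2$ and $\gamma M_{t+1}\in[w_t^2/4,w_t^2/2]$. Since $w_t(v_t-x_t)=M_t(x_t-y_{t-1})$, the left inequality in (6) gives

$$\tfrac12\mathbb E_t\|v_{t+1}-p\|^2\le\tfrac12\|v_t-p\|^2-w_tI_t-M_t\big(\phi(x_t)-\phi(y_{t-1})\big)+\delta w_t\|v_t-x_t\|d_t+\tfrac12w_t^2q_t .$$

The right inequality gives

$$M_{t+1}\mathbb E_t\phi(y_t)\le M_{t+1}\phi(x_t)-4w_t^2\|H_t\|^2+\tfrac12w_t^2q_t+8\delta w_t^2\sqrt{q_t}\,d_t .$$

The last term is at most $\frac12w_t^2q_t+32\delta^2w_t^2d_t^2\le\frac12w_t^2q_t+\frac12\delta w_td_t^2$. We also have $\|v_t-x_t\|d_t\le E_t+\frac32d_t^2$, $\phi(x_t)\le I_t$ and $2\delta d_t^2\le I_t/4$. Adding the two displays yields

$$\mathbb E_tE_{t+1}+\tfrac14w_tI_t+w_t^2\|H_t\|^2\le(1+\delta w_t)E_t+\tfrac32w_t^2s^2 .$$

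Since $E_1=r^2/2$ and $\prod_t(1+\delta w_t)\le2$, it follows that

$$\mathbb E\Big[\tfrac12\|v_{N+1}-p\|^2+\tfrac14\sum_tw_tI_t+\sum_tw_t^2\|H_t\|^2\Big]\le B:=r^2+3s^2\sum_tw_t^2 . \tag{7}$$

Because $bN\ge68000c\ge12\cdot72^2c$, we have $B\le2r^2+C\lambda^2\sigma^2/(bN)$.

**Step 3: one pass.** By the definition of $H$,

$$\langle A(x_t),x_t-z\rangle=I_t+\langle H_t,p-z\rangle-\|x_t-z\|^2/\lambda .$$

Average with weights $\pi_t$, take expectations, and use (7).

- The first term contributes at most $4B/W$.
- The second contributes $\mathbb E\langle z-v_{N+1},p-z\rangle/W\le\mathbb E\|v_{N+1}-p\|^2/(4W)\le B/W$.
- The third contributes at most $-r^2/(2\lambda)+4B/W$, since $\|x_t-z\|^2\ge r^2/2-d_t^2$.

Thus

$$\lambda\,\mathbb E\sum_t\pi_t\langle A(x_t),x_t-z\rangle\le B/8-r^2/2 .$$

Let $\bar g=\sum_t\pi_tg_t$ and $\xi=\sum_t\pi_t(g_t-A(x_t))$. We have $\lambda\bar g=(z-v_{N+1})/72-\sum_t\pi_t(x_t-z)$. By (7), its $L^2$ norm is at most

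$$(r+\sqrt{2B})/72+r+\sqrt{B/18}\le1.3\sqrt B.$$

Orthogonality of martingale increments and (7) give $\mathbb E\|\xi\|^2\le4B/(3W^2)$. Hence $\lambda^2\mathbb E(\|\bar g\|^2+\|\xi\|^2)\le2B$. With $\eta=\lambda/16$, set

$$\Delta=\eta^2\|\bar g\|^2+\eta^2\|\xi\|^2+2\eta\sum_t\pi_t\langle A(x_t),x_t-z\rangle .$$

Then $\mathbb E\Delta\le3B/128-r^2/16\le C\lambda^2\sigma^2/(bN)$.

**Step 4: summation.** Restore the index $k$, expand $\|Z_{k+1}-u\|^2$ and telescope. By Young's inequality, for every $u$,

$$\begin{aligned}2\eta\sum_{k,t}\pi_t\langle A(x_{k,t}),x_{k,t}-u\rangle\le{}&2\|u-Z_1\|^2+\sum_k\Delta_k-2\eta\sum_k\langle\xi_k,Z_k-Z_1\rangle\\&+\eta^2\Big(\Big\|\sum_k\xi_k\Big\|^2-\sum_k\|\xi_k\|^2\Big).\end{aligned}$$

The last two terms have mean zero and do not depend on $u$. Also $\sum_k\mathbb E\Delta_k\le C\Theta^2\sigma^2/n$. Divide by $2\eta m=\Theta/8$. ∎

## C Non-adaptive analysis

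*Proof of Proposition 2.* The operator $F_s$ equals $A+\kappa_s\mathrm{Id}$ plus a constant. Let $p_s$ be its zero, and put $e_s=\kappa_s\|a_{s+1}-p_s\|$. Lemma 1(b) gives $\kappa_s\|a_{s+1}-p_{s+1}\|\le e_s$, that is, $\|F_s(p_{s+1})\|\le e_s$. By Lemma 1(a), both $A$ and $F_0$ change by at most $e_s$ between $p_s$ and $p_{s+1}$. Since $L+\kappa\le3\kappa_{S-1}$, we obtain

$$\|A(p_s)\|\le G(\kappa)+\sum_{s'<s}e_{s'},\qquad\|F_0(a_S)\|\le3\sum_{s<S}e_s . \tag{8}$$

For stage $s$, put $i=j+2s$, $\Gamma_s=2^{-i/4}\Gamma$ and $\psi_s=\psi(\varepsilon\sqrt{\Gamma_s})$. Since $\kappa_s\ge2^{i/2}\varepsilon/D$,

$$1\le\sqrt{L/\kappa_s}+\sqrt{L\delta}/\kappa_s\le\Gamma_s .$$

In particular $i\le4\log_2\Gamma$, so the numbers $(i+1)^2\psi_s$ are distinct terms of $\Psi$.

By (4) and Lemma 1(a), the oracle variance at $x$ is at most $\sigma_s^2+c_s\|F_s(x)\|^2$, where

$$\sigma_s^2=\psi_s^2\big(1+2\|A(p_s)\|^2/\varepsilon^2\big),\qquad c_s=2\psi_s^2/(\varepsilon^2\Gamma_s).$$

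Let $C_1$ be the constant in the hypothesis. Then $n_s\ge C_1\mathcal T/(2(i+1)^4)$. For large $C_1$, this has two consequences.

- The budget $n_s$ exceeds any required multiple of $(1+c_s)\Gamma_s=\Gamma_s+2\psi_s^2/\varepsilon^2$. Proposition 1 therefore applies to stage $s$, conditionally on the earlier stages.
- The numbers $\omega_s=\psi_s/(\varepsilon\sqrt{n_s})$ sum to at most $\sqrt{2/C_1}$.

Take $u=p_s$ in Proposition 1. Strong monotonicity and Jensen's inequality give

$$\mathbb E[e_s^2\mid\text{past}]\le2^{-20}\kappa_s^2\|a_s-p_s\|^2+C\sigma_s^2/n_s .$$

Here $\kappa_s\|a_s-p_s\|$ equals $G(\kappa)$ for $s=0$, and is at most $2e_{s-1}$ otherwise.

Put $\bar G=\max\{G(\kappa),\varepsilon\}$ and $\Sigma=\sum_s(\mathbb Ee_s^2)^{1/2}$, which is finite. Take expectations and square roots, sum over $s$, and use (8). For large $C_1$,

$$\Sigma\le2^{-10}(\bar G+2\Sigma)+C(\bar G+\Sigma)\sum_s\omega_s\le2^{-10}(2\bar G+3\Sigma).$$

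Hence $\Sigma\le\bar G/500$, and (8) completes the proof. ∎

## D Adaptive analysis

*Proof of Theorem 3.* Call a test at $x$ *accurate* if more than half of its means satisfy $\|\hat g-A(x)\|\le2\psi(\|A(x)\|)/\sqrt{n'}$. By the inequalities of Chebyshev and Hoeffding, a test is inaccurate with conditional probability at most $e^{-Q/8}\le T^{-4}$. So all tests are accurate with probability at least $1-T^{-3}$.

Condition (5) gives $n'\ge\max\{1,1600\psi(\varepsilon)^2/\varepsilon^2\}$. By (4), the error bound above is then at most

$$(\varepsilon+\|A(x)\|)/20. \tag{9}$$

Under relative noise, the term $\varepsilon$ can be omitted. For a tested pair, write $G=G(\kappa)$ and $f=\|A(x)+\kappa x\|$. Lemma 1(a) gives

$$\|A(x)\|\le G+f,\qquad\big|\kappa\|x\|-G\big|\le f.$$

**Accepted points are good.** If an accurate test accepts, some mean belongs to both majorities. Hence $f\le(G+f)/4+(\varepsilon+G+f)/20$, which implies

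$$\max\{\|A(x)\|,\kappa\|x\|\}\le2G(\kappa)+\varepsilon . \tag{10}$$

This holds whichever guess produced $x$. Under relative noise, $\varepsilon$ can again be omitted, so $\|x\|\le2D$.

**Good points are accepted.** Suppose that $G\ge\varepsilon$, that $f\le G/10$, and that the test is accurate. Then $\|x\|\le1.1D\le\sqrt T$. By (9), a majority of the means satisfy

$$\|\hat g+\kappa x\|\le0.205\,G\le0.9\,G/4\le\kappa\|x\|/4 .$$

So the test accepts.

**The depth keeps pace.** Consider the valid guess. Let $S^*$ be the largest integer $S\ge1$ with $G(2^{-S}L)\ge\varepsilon$, or $0$ if there is none. By Lemma 1(c),

$$2^{-S^*}L\ge\varepsilon/D,\qquad G(2^{-S^*}L)\le2\varepsilon.$$

Since $T\ge\Gamma$, we have $\varepsilon\ge LD/T^2$, and hence $S^*\le K/2$. Put $\tau_k=S^*-(K-k)/2$ and $Y_k=2^{\tau_k-S_k}$. Then $Y_0\le1$.

If $S_{k-1}+1\le\tau_k$, then $G\ge\varepsilon$ in round $k$, and Proposition 2 applies with $j=K-k$. The test accepts with conditional probability at least $1-1/25-T^{-4}\ge3/4$. Therefore

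$$\mathbb E[Y_k\mid\text{past}]\le\sqrt2\,\big(\tfrac38+\tfrac14\big)Y_{k-1}\le0.9\,Y_{k-1}.$$

If $S_{k-1}+1>\tau_k$, then $Y_k<2$. Thus $\mathbb EY_k\le0.9\,\mathbb EY_{k-1}+2$, and so $\mathbb EY_K\le20$.

**Conclusion.** Suppose that all tests are accurate. If $S_K\ge1$, the output has $\kappa\le2^{-S_K}L$. If $S_K=0$, then (10) and Lemma 1(c) give $\|A(X)\|\le2\|A(0)\|+\varepsilon\le4G(L)+\varepsilon$. In both cases,

$$\|A(X)\|\le4G(2^{-S_K}L)+\varepsilon\le8\varepsilon\max\{1,Y_K\}+\varepsilon .$$

On the complementary event, $(D+\|X\|)\|A(X)\|\le4LT$. That event contributes at most $4L/T^2\le4\varepsilon$ to either expectation. The first claim follows. The second follows from (3) and the bound $\|X\|\le2D$. ∎

*Proof of Proposition 3.* First consider the fallback iteration. By monotonicity and (4) with $\tau=1$,

$$\mathbb E\|z_{t+1}-x^*\|^2\le\big(1+(1+\psi(1)^2)L^2/T\big)\mathbb E\|z_t-x^*\|^2+\psi(1)^2/T .$$

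So its oracle answers $g_t=A(z_t)+U_t$ satisfy $\mathbb E\|g_t\|^2\le V$ for $t\le T$, with $V$ independent of $T$. Telescoping gives

$$\sum_t\langle A(z_t),z_t-u\rangle\le\frac{\sqrt T\|u\|^2}2+\sum_t\frac{\|g_t\|^2}{2\sqrt T}+\sum_t\langle U_t,u-z_t\rangle .$$

The fallback therefore has expected gap at most $(D^2+V)/\sqrt T$. It is independent of the decision to use it.

Let $\mu=(1+\|X\|)\|A(X)\|$. Taking $D\ge1$, we have $\operatorname{Gap}(X)\le D\mu$.

Under relative noise, Markov's inequality bounds the probability of using the fallback by $\sqrt{(1+c)T}\,\mathbb E\mu$. Hence $\mathbb E\operatorname{Gap}(\hat X)=O(\mathbb E\mu)$, and Theorem 3 gives the stated rates.

Now suppose that $\|g\|\le M$, and let $v=\mathbb E[\hat v\mid X]\ge\|A(X)\|$. For $v>0$, Chebyshev's inequality gives $\mathbb P(\hat v<v/2\mid X)\le4M/(Tv)$. Since $\|X\|\le\sqrt T$,

$$\mathbb E[\mu\,\mathbf 1_{X\text{ is kept}}]\le2/\sqrt T+4M(1+\sqrt T)/T. \qquad ∎$$

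## E Lower bound

*Proof of Theorem 2.* Put $\theta=\sqrt{\delta/L}$ and $a=L/C_0$, where $C_0$ is a large absolute constant.

**Step 1: chains.** For each $\ell\ge1$, we construct a monotone map $B=\nabla f+B_0$ on $\mathbb R^\ell$ and numbers $\beta,\varepsilon_\ell>0$ with the following properties.

- **(P1)** $f(0)=0$, $B_0(0)=0$ and $\|\nabla f(0)\|=\beta$. The map $\nabla f$ is $4a$-Lipschitz and $B_0$ is $2a\theta^2$-Lipschitz.
- **(P2)** $B$ has a zero of norm at most $D$, and $\langle B(z),z\rangle\ge-f_0$ for some finite $f_0$.
- **(P3)** $\|B(z)\|\ge2\varepsilon_\ell$ whenever $|z_\ell|$ is below a positive threshold.
- **(P4)** If $z$ is supported on the first $k<\ell$ coordinates, then $B(z)$ is supported on the first $k+1$. In Cases I and II, also $|B_{k+1}(z)|\le\beta$.

Let $\chi$ denote clipping to $[-\beta,\beta]$. The first two chains are clipped versions of a shift chain (cf. [18]) and of Nesterov's chain [19]. In both, the subtracted term is read as $\beta$ when $k=1$.

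*Case I: $\delta=L$.* Take $\beta=aD/\sqrt\ell$, $f(z)=-\beta z_1$ and

$$B_k(z)=az_k-\chi(az_{k-1}).$$

Then $B/a$ is the identity minus a bounded nonexpansive map. Its zero has all entries equal to $\beta/a$. Since $|B_k(z)|\ge|\chi(az_k)-\chi(az_{k-1})|$, telescoping gives $\sqrt\ell\,\|B(z)\|\ge\beta-\chi(az_\ell)$. Take $\varepsilon_\ell=\beta/(4\sqrt\ell)$.

*Case II: $\delta=0$.* Take $\beta=aD/\ell^{3/2}$, $z_{\ell+1}=0$ and

$$B_k(z)=\chi\big(a(z_k-z_{k+1})\big)-\chi\big(a(z_{k-1}-z_k)\big).$$

This is the gradient of a convex function $f$, namely $-\beta z_1$ plus a sum of Huber functions. It vanishes at $z_k=(\ell+1-k)\beta/a$, and convexity gives $\langle B(z),z\rangle\ge\min f$. Since $\sum_kB_k(z)=\chi(az_\ell)-\beta$, we can again take $\varepsilon_\ell=\beta/(4\sqrt\ell)$.

*Case III: $0<\delta<L$ and $\psi$ is linear.* Let $r=1-\theta$ and $\beta=aD/\sqrt\ell$. Let $E$ be the shift with $Ee_k=e_{k-1}$ and $Ee_1=0$. Take $B(z)=Mz-\beta e_1$, where

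$$M=a(2I-E-E^\top)-a\theta^2(I-E)(I-r^2E)^{-1}.$$

The second summand defines $B_0$. The matrix $M^\top$ is Toeplitz, with symbol

$$\mathsf m(w)=a(2-w-w^{-1})-a\theta^2\frac{1-w}{1-r^2w}=-\frac{a(1-w)(1-rw)^2}{w(1-r^2w)} .$$

For $|w|=1$, we have $|1-w|\le2|1-r^2w|$ and

$$\operatorname{Re}\mathsf m(w)=a|1-w|^2\Big(1-\frac{\theta^2(1+r^2)}{2|1-r^2w|^2}\Big)\ge\frac a2|1-w|^2 .$$

So (P1) holds and the symmetric part of $M$ is positive definite. Property (P4) is immediate.

Define $y_1,y_2,\dots$ by

$$\sum_{k\ge1}y_kw^{k-1}=\frac{1-r^2w}{(1-w)(1-rw)^2}=-\frac a{w\,\mathsf m(w)}.$$

With $y_0=0$, the increments $y_{k+1}-y_k=r^k(1+k\theta)$ lie in $[0,1]$ and sum to $(1+r)/\theta$. Thus $y_k$ is nondecreasing, $y_1=1$ and $y_\ell\le\min\{\ell,2/\theta\}$.

Comparing coefficients gives $M^\top y=ay_{\ell+1}e_\ell$ for $y=(y_1,\dots,y_\ell)$. Reversing the coordinates shows that $z_k=\beta y_{\ell+1-k}/(ay_{\ell+1})$ is a zero of $B$, of norm at most $D$. Finally, $\langle y,B(z)\rangle=ay_{\ell+1}z_\ell-\beta$. So (P3) holds with $\varepsilon_\ell=aD/(4\ell\min\{\ell,2/\theta\})$.

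In each case, choose the largest $\ell$ with $\varepsilon_\ell\ge2\varepsilon$. Then $\ell\asymp\Gamma$, and in Cases I and II also $\beta\asymp\varepsilon\sqrt\Gamma$. Define $p\in(0,1)$ by $1/p=1+\psi(\beta)^2/(18\beta^2)$. By (4), or by linearity in Case III,

$$\ell/p\asymp\Gamma+\psi(\varepsilon\sqrt\Gamma)^2/\varepsilon^2 .$$

It therefore suffices to rule out $T\le\ell/(4p)$.

**Step 2: embedding.** Let $V\in\mathbb R^{d\times\ell}$ have orthonormal columns $v_1,\dots,v_\ell$, and let $P_R$ be the projection onto the ball of radius $R$. Fix a smooth function $\zeta_0$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a large $R\ge\max\{2D,\beta/a\}$, put $\zeta(x)=\zeta_0(\|x\|/R)$, $z=V^\top P_{2R}x$ and

$$A(x)=\zeta(x)VB(z)+f(z)\nabla\zeta(x)+\tfrac L4(x-P_{R/2}x).$$

The first two terms sum to $\nabla[\zeta(x)f(V^\top x)]+\zeta(x)VB_0(V^\top x)$. By (P1), this sum has norm at most $CaR$. Its Jacobian has norm at most $Ca$ and skew part at most $Ca\theta^2$. It is monotone on the ball $\|x\|\le R$.

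The third term is a monotone $(L/4)$-Lipschitz gradient, whose Jacobian is at least $(L/8)I$ outside that ball. For large $C_0$, the operator $A$ thus satisfies Assumption 1. Its zero is the image under $V$ of the zero of $B$.

We claim that, for large $R$ and small $|z_\ell|$,

$$\|A(x)\|\ge\|B(z)\|/2\ge\varepsilon_\ell . \tag{11}$$

If $\|x\|\ge R$, then $\|A(x)\|\ge LR/8-CaR\ge\|B(z)\|$. Otherwise $A(x)=VB(z)+\mu x$, where $\mu\ge0$ vanishes for $\|x\|\le R/2$. By (P2),

$$\|A(x)\|^2\ge\|B(z)\|^2-2\mu f_0+\mu^2\|x\|^2\ge\|B(z)\|^2-4f_0^2/R^2 .$$

Together with (P3), this proves (11). The choice of $R$ does not depend on $d$ or $V$.

**Step 3: the oracle.** Fix a small $\eta>0$, also independent of $d$ and $V$. Given $x$, let $k$ be the last index with $|z_k|>\eta$, or $0$ if there is none. If $k=\ell$, return $A(x)$.

Otherwise, let $z'$ be $z$ with its coordinates after $k$ set to zero. Substitute $z'$ for $z$ in the formula for $A$. By (P4),

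$$A(x)=A^\circ+u\,v_{k+1}+\Delta,\qquad u=\zeta(x)B_{k+1}(z').$$

Given $k$, the terms $A^\circ$ and $u$ depend only on $x$ and $v_1,\dots,v_k$. The substitution error satisfies $\|\Delta\|\le K_0\eta$, with $K_0$ independent of $x$, $d$, $V$ and $\eta$. Return

$$g=A^\circ+(b/p)\,u\,v_{k+1}+(b'/\eta)\,\Delta,$$

where $b$ and $b'$ are independent Bernoulli variables with means $p$ and $\eta$. This oracle is unbiased.

Put $\varrho=\|A(x)\|$. For small $\eta$, (11) gives $\varrho\ge\varepsilon_\ell$ and $|u|\le3\varrho$. In Cases I and II, we also have $|u|\le\beta$. By (4), or by linearity in Case III, $|u|\psi(\beta)/\beta\le3\psi(\varrho)$. For small $\eta$, the variance is therefore at most

$$u^2(1/p-1)+K_0^2\eta\le\psi(\varrho)^2/2+K_0^2\eta\le\psi(\varrho)^2.$$

So Assumption 2 holds.

**Step 4: progress.** Draw $V$ uniformly at random. Denote the queries by $x_1,\dots,x_T$ and the output by $x_{T+1}$. Let $N_t=b_1+\dots+b_t$. If $T\le\ell/(4p)$, then $\mathbb P(N_T\ge\ell)\le1/4$. For small $\eta$, the probability that some $b'_t$ equals $1$ is at most $0.01$.

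Condition on the method's seed and on coins that avoid both events. Consider an idealized run in which the oracle at time $t$ seeks $k$ only among indices up to $N_{t-1}$. By induction, $x_t$ in this run depends only on $v_1,\dots,v_{N_{t-1}}$. Given these vectors, each later $v_j$ is uniform on the unit sphere of their orthogonal complement. Hence

$$\mathbb P\big(|\langle v_j,P_{2R}x_t\rangle|>\eta\big)\le\frac{4R^2}{(d-\ell)\eta^2}\qquad\text{for }j>N_{t-1}.$$

For large $d$, with probability at least $0.99$ none of these events occurs for any $j$ or any $t\le T+1$. The idealized and actual runs then coincide, and the output satisfies $|z_\ell|\le\eta$.

By (11), $\mathbb E\|A(X)\|\ge0.7\,\varepsilon_\ell>\varepsilon$. Some fixed $V$ satisfies the same bound, which contradicts the assumed guarantee. ∎
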